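# Almost everywhere Lipschitz stability of global solutions to a class of nonconvex elliptic control problems with mixed pointwise constraints, and a partial parabolic counterpart

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric semilinear control problems with a two-sided mixed constraint in dimensions two and three, under a Neumann condition or under a Dirichlet condition with interior control. The Legendre condition is replaced by the inequality $\Lambda L_{uu}-L_{yu}\ge\kappa>0$ for the integrand, together with one-sided bounds on the state derivatives of the constraint and of the nonlinearity. This allows nonconvex integrands and discontinuous optimal controls. In the elliptic case we prove that the optimal control and the multipliers are, in $L^1$, Lipschitz functions of the parameter and of finitely many Fourier coefficients of the optimal state. Consequently, for almost every linear perturbation of the cost in a finite-dimensional family, the global solution is unique and Lipschitz stable under $L^\infty$ changes of the parameter. No second-order sufficient condition and no assumption on the switching set is used. In the parabolic case we prove existence and a weaker Lipschitz estimate, and we show that the finite-dimensional estimate fails.

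**Key words.** Solution stability, global solutions, nonconvex optimal control, mixed pointwise constraints, determining modes.

**AMS Subject Classifications.** 49K40, 49K20, 49J20, 90C31.

## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N=2,3$, be a bounded Lipschitz domain and let
$$Ay=-\sum_{i,j=1}^N D_j(A_{ij}(x)D_iy)+A_0y .$$
In the *elliptic case* we put $Q=\Omega$ and $\mathcal A=A$. In the *parabolic case* we put $Q=\Omega\times(0,T)$ and $\mathcal A=\partial_t+A$, and we prescribe $y(0)=y_0\in L^\infty(\Omega)$. Points of $Q$ are denoted by $z$. For $w\in L^\infty(Q;\mathbb R^d)$, problem $(P(w))$ is
$$J(y,u,w)=\int_Q L(z,y,u,w)\,dz\to\inf \tag{1.1}$$
over bounded pairs $(y,u)$ subject to
$$\mathcal Ay+f(z,y,w)=u, \tag{1.2}$$
$$a(z,y,w)\le u\le b(z,y,w)\quad\text{a.e. in }Q, \tag{1.3}$$
with a homogeneous boundary condition. A *solution* always means a global solution.

Our starting point is the paper of Khanh [13] on the parabolic problem with a constraint $g(z,y,u,w)\le0$ for which $g_u$ is bounded away from zero. The constraint (1.3) corresponds to $g=(u-a)(u-b)$, and then $|g_u|=b-a$ on the active set. The result of [13] is a Lipschitz estimate for local solutions in an $L^\infty$-neighbourhood of a reference solution at which a strict second-order condition and a Legendre condition hold. Earlier results of this type are in [1, 14].

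These theorems do not tell whether the second-order condition holds, because it concerns an unknown solution. They also miss global solutions when $L$ is not strictly convex in $u$. The optimal control may then jump, and a displacement of the jump is not small in $L^\infty$. For bang-bang controls, $L^1$ growth and stability are obtained in [5, 8, 17] from second-order or growth hypotheses at the reference solution. These typically include the *structural assumption* $|\{|\sigma|\le\varepsilon\}|\le C\varepsilon$ on the switching function $\sigma$.

In this paper all hypotheses are placed on the data. The principal one is
$$\Lambda L_{uu}-L_{yu}\ge\kappa>0\quad\text{for some }\Lambda\in\mathbb R. \tag{1.4}$$
It holds for integrands that are uniformly convex in $u$. It also holds for $L_0(z,y,w)+L_1(z,u,w)-\kappa yu$ with arbitrary smooth $L_0$ and $L_1$.

Under the assumptions of Section 2, we prove in the elliptic case that any two solutions, for any two parameters in a bounded set, satisfy
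$$\|u_1-u_2\|_{L^1}\le C\big(|\Pi(y_1-y_2)|+\|w_1-w_2\|_{L^\infty}\big), \tag{1.5}$$
where $\Pi$ has finite rank. Stability thus becomes a finite-dimensional question. We deduce that it holds for almost every perturbation in a finite-dimensional family, which may consist of polynomials. In both cases we also show that the structural assumption follows from optimality. For parabolic problems (1.5) holds with $\|y_1-y_2\|_{L^\infty}$ in place of $|\Pi(y_1-y_2)|$, but it is false as stated.

Several ideas come from earlier work.

- A sign condition on the mixed derivative penalizes the absence of switching in relaxed controls. This is the mechanism behind the bang-bang theorems for bilinear problems in [15, 16]. The resulting elliptic free boundaries are studied in [10].
- Exchanging parts of two minimizers is the basis of Topkis's theory [21]. It is used quantitatively for nonlocal perimeters in [6].
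- Determining modes go back to [11], and generic second-order conditions to [18].
- Stegall's principle is applied to affine control problems in [9], and cost expansions like Lemma 4.1 appear in [3].

Our reduced cost need not be submodular, since $L_{yy}$ and $f_{yy}$ have no sign, and solutions need not be ordered. The new step is Lemma 7.2. It shows that the singularity of the Green function still prevents the difference of two solutions from cancelling at small scales. We know of no earlier estimate of the form (1.5) that covers discontinuous controls.

Section 2 states the assumptions and results. Sections 3, 4 and 5 treat the state equation, the first-order conditions and the multipliers. Section 6 proves the results common to both cases, and Section 7 proves the main results. Section 8 gives the parabolic counterexample.

## 2 Assumptions and statement of the main results

We write $\|\cdot\|_q$ for the norm of $L^q(Q)$ and usually omit the argument $z$. Equations are understood in the weak sense. The control acts on a nonempty open set $\omega\subset\Omega$, and $Q_\omega$ is $\omega$ or $\omega\times(0,T)$. The operator $\mathcal A^*$ is $A$ in the elliptic case, and $-\partial_t+A$ with zero terminal value in the parabolic case.

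**(H1)** The coefficients $A_{ij}=A_{ji}\in L^\infty(\Omega)$ are uniformly elliptic, and $A_0\ge0$ is constant. One of the following holds:

- the boundary condition is of Neumann type, $A_0>0$ and $V=H^1(\Omega)$ (here $\omega=\Omega$ is allowed);
- the boundary condition is of Dirichlet type, $\overline\omega\subset\Omega$ and $V=H^1_0(\Omega)$.

**(H2)** The functions $L,f,a,b$ are measurable in $z$ and of class $C^2$ in the other variables. They and their derivatives up to order two are bounded on bounded sets of these variables, uniformly in $z$.

**(H3)** We have $a=b=0$ outside $Q_\omega$ and $b-a\ge\gamma_0>0$ on $Q_\omega$. Moreover,
$$\min\{f_y,\ f_y-a_y,\ f_y-b_y\}\ge c_0,$$
where $c_0=0$ in the elliptic case and $c_0$ is any real number in the parabolic case.

**(H4)** For each $M>0$ there are $\Lambda\in\mathbb R$ and $\kappa>0$ such that
$$\Lambda L_{uu}-L_{yu}\ge\kappa,\qquad a_y\ge-\Lambda,\qquad b_y\ge-\Lambda$$
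for a.a. $z\in Q_\omega$, all $|y|,|w|\le M$ and all $u\in[a,b]$.

**Example 2.1.** Given (H2), assumption (H4) holds in each of the following situations.

1. $L_{uu}\ge\varrho>0$. Take $\Lambda$ large.
2. $L=L_0(z,y,w)+L_1(z,u,w)-\kappa yu$ and $a_y,b_y\ge0$. Take $\Lambda=0$. Here $L_0$ may be a tracking term with any weight, and $L_1$ may be linear, concave or have several wells.
3. $L_{yu}=0$, $L_{uu}\le-\varrho<0$, and $a_y,b_y\ge\varepsilon>0$ on $Q_\omega$. Take $\Lambda=-\varepsilon$.

**Definition 2.1.** Bounded functions $(\varphi,e)$, with $e=0$ outside $Q_\omega$, are *Lagrange multipliers* at a feasible pair $(y,u)$ if
$$\mathcal A^*\varphi+f_y\varphi=-L_y+e^+b_y-e^-a_y\quad\text{in }Q,$$
$$L_u-\varphi+e=0,\qquad e^+(b-u)=e^-(u-a)=0\quad\text{a.e. in }Q_\omega.$$

Fix $R>0$ and let $W_R=\{w:\|w\|_\infty\le R\}$. Unless stated otherwise, constants $C$ depend only on the data and on $R$. For two solutions and their multipliers we set
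$$\mathbf d=\|u_1-u_2\|_1+\|e_1-e_2\|_1+\|\mathcal A(y_1-y_2)\|_1+\|\mathcal A^*(\varphi_1-\varphi_2)\|_1 .$$

**Theorem 2.1.** *Assume (H1)–(H4), in the elliptic or the parabolic case.*

*(i) For every $w\in W_R$, problem $(P(w))$ has a solution, and every solution has unique multipliers.*

*(ii) Let $(\bar y,\bar u)$ be such a solution, with adjoint state $\bar\varphi$. Every measurable $u$ with $a(\bar y,w)\le u\le b(\bar y,w)$ satisfies*
$$\|u-\bar u\|_1^2\le C\int_Q\big[L(\bar y,u,w)-L(\bar y,\bar u,w)-\bar\varphi(u-\bar u)\big]\,dz. \tag{2.1}$$

*(iii) If $w_i\in W_R$ and $(y_i,u_i)$ solves $(P(w_i))$ for $i=1,2$, then*
$$\mathbf d\le C\big(\|y_1-y_2\|_\infty+\|w_1-w_2\|_\infty\big). \tag{2.2}$$

The next two theorems are our main results. Let $(v_j)$ be any orthonormal basis of $L^2(\Omega)$ consisting of bounded functions, and put $\Pi_ky=\big(\int_\Omega yv_j\big)_{j\le k}\in\mathbb R^k$.

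**Theorem 2.2.** *Assume (H1)–(H4) in the elliptic case. There are $C$ and $k_0$ such that, whenever $w_i\in W_R$ and $(y_i,u_i)$ solves $(P(w_i))$ for $i=1,2$,*
$$\mathbf d\le C\big(\|y_1-y_2\|_1+\|w_1-w_2\|_\infty\big), \tag{2.3}$$
$$\mathbf d\le C\big(|\Pi_k(y_1-y_2)|+\|w_1-w_2\|_\infty\big)\qquad(k\ge k_0). \tag{2.4}$$

For $\xi\in\mathbb R^k$, let $(P(w,\xi))$ be the problem with cost $J_\xi=J+\xi\cdot\Pi_ky$. For a tracking functional this amounts to shifting the target. Put
$$\Xi=\Big\{\xi\in\mathbb R^k:\ \Big\|\sum_{j\le k}\xi_jv_j\Big\|_\infty\le R\Big\}.$$

**Theorem 2.3.** *Assume (H1)–(H4) in the elliptic case. There is $k_1$ such that, for each $k\ge k_1$ and every $\bar w\in W_R$, the following holds, with $C$ depending also on $k$.*

*(i) Let $\xi\in\Xi$ and $\lambda\ge1$. Suppose that a solution $(\bar y,\bar u)$ of $(P(\bar w,\xi))$ satisfies*
$$J_\xi(y,u,\bar w)-J_\xi(\bar y,\bar u,\bar w)\ge\lambda^{-1}|\Pi_k(y-\bar y)|^2 \tag{2.5}$$
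*for all feasible $(y,u)$. Then it is the only solution. For every $w\in W_R$, its distance to every solution of $(P(w,\xi))$ satisfies*
$$\mathbf d\le C\lambda\,\|w-\bar w\|_\infty. \tag{2.6}$$
*Moreover, all pairs feasible for $\bar w$ satisfy*
$$J_\xi(y,u,\bar w)-J_\xi(\bar y,\bar u,\bar w)\ge(C\lambda)^{-1}\|u-\bar u\|_1^2. \tag{2.7}$$

*(ii) For each $\lambda\ge1$, condition (2.5) holds for all $\xi\in\Xi$ outside a set of Lebesgue measure at most $C/\lambda$. Hence, for almost every $\xi\in\Xi$, the solution is unique and satisfies (2.6) and (2.7) with some finite $\lambda$.*

**Remark 2.1.** The norm of $L^1$ is the natural one here, since $\|u_1-u_2\|_2=\|u_1-u_2\|_1^{1/2}$ for controls with values in $\{0,1\}$. By (2.4), each elliptic solution set is bi-Lipschitz equivalent to a compact subset of $\mathbb R^{k_0}$. The constants in Theorem 2.2 come from a compactness argument and are not explicit. Since (H4) is a global hypothesis, our results do not contain the local theorem of [13].

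**Remark 2.2.** One cannot allow $\kappa=0$. Take the elliptic Neumann problem with $\omega=\Omega$, $f=0$, $a=-1$, $b=1$ and $L=(y-w)^2$. The control $u_n=\sin(nx_1)$ is optimal for $w_n=A^{-1}u_n$. Both $w_n$ and the optimal states tend to zero uniformly, but $\|u_n\|_1\not\to0$.

## 3 Analysis of the state equation

We use the following standard consequences of the maximum principle and the De Giorgi–Nash–Stampacchia estimates [7, 19, 22]. Let $c,g\in L^\infty(Q)$ with $c\ge c_0$, and let
$$(\mathcal A+c)\zeta=g, \tag{3.1}$$
with $\zeta(0)=0$ in the parabolic case. Put $S=(\mathcal A+c_0)^{-1}$. Then $g\ge0$ implies $\zeta\ge0$, and
$$|\zeta|\le S|g|,\qquad\|\zeta\|_\infty\le C\|g\|_3,\qquad\|\zeta\|_1\le C\|g\|_1. \tag{3.2}$$
In the parabolic case we also have $\sup_t\|\zeta(t)\|_{L^1(\Omega)}\le C\|g\|_1$. The operator $S$ is compact on $L^\infty(Q)$. The same facts hold for $\mathcal A^*$.

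In the elliptic case we write $G$ for $A^{-1}$ and for its kernel. Let $\Gamma(s)=1/s$ if $N=3$, and $\Gamma(s)=1+\log^+(1/s)$ if $N=2$. The kernel is symmetric and is continuous on $\overline\Omega\times\overline\Omega$ off the diagonal. It satisfies
$$0\le G(x,x')\le C\,\Gamma(|x-x'|)\ \text{ on }\overline\Omega\times\overline\Omega,\qquad G(x,x')\ge C^{-1}\Gamma(|x-x'|)\ \text{ on }\overline\omega\times\overline\omega. \tag{3.3}$$
These bounds follow by integrating in time the Gaussian heat kernel bounds of [2] (Dirichlet case) and [12] (Neumann case).

By Vitali's theorem, $x\mapsto G(x,\cdot)$ is continuous from $\overline\Omega$ to $L^{5/2}(\Omega)$. Therefore
$$G:L^1(\Omega)\to L^{5/2}(\Omega)\quad\text{and}\quad G:L^2(\Omega)\to C(\overline\Omega)\quad\text{are compact}. \tag{3.4}$$
For the same reason, $G$ maps weakly\* convergent sequences of measures to strongly convergent sequences in $L^{5/2}(\Omega)$. Finally, $G$ is bounded from $L^1(\Omega)$ to $W^{1,q}(\Omega)$ for $1<q<3/2$ [4, 19].

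**Lemma 3.1.** *Let $c_0\le c\le c_1$. There is a positive function $\varsigma(s)$, defined for small $s>0$ and tending to zero as $s\to0$, with the following property. If $x_0\in\overline\omega$, and $g\ge0$ vanishes for $|x-x_0|\ge s$, then the solution of (3.1) satisfies*
$$\|g\|_1^2+\|\zeta\|_2^2\le\varsigma(s)\int_Qg\zeta .$$
*The function $\varsigma$ depends only on the data and on $c_1$.*

**Proof.** We treat the parabolic case. In the elliptic case one omits the time variable.

Since $g\zeta\ge0$, the energy identity and Gronwall's lemma give
$$\sup_t\|\zeta(t)\|_{L^2(\Omega)}^2+\|\zeta\|_{L^2(0,T;V)}^2\le C\int_Qg\zeta .$$
Define
$$\eta_s(x)=\min\Big\{1,\ \frac{\log^+(\sqrt s/|x-x_0|)}{\log(1/\sqrt s)}\Big\}.$$
For small $s$ this function belongs to $V$ and equals $1$ for $|x-x_0|\le s$. Also $\|\eta_s\|_V\to0$ uniformly in $x_0$. Testing (3.1) with $\eta_s$ yields
$$\|g\|_1^2\le C\|\eta_s\|_V^2\int_Qg\zeta .$$
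By Ehrling's lemma, for every $\varepsilon>0$,
$$\|\zeta\|_2^2\le\varepsilon\|\zeta\|^2_{L^2(0,T;V)}+C_\varepsilon\sup_t\|\zeta(t)\|_{L^1(\Omega)}^2\le C\big(\varepsilon+C_\varepsilon\|\eta_s\|_V^2\big)\int_Qg\zeta .$$
The assertion follows. $\square$

We now parametrize the feasible set. Let $\Theta$ be the set of measurable functions $\theta:Q\to[0,1]$ that vanish outside $Q_\omega$. Put
$$U(y,\theta,w)=a+\theta(b-a),\qquad F=U-f,\qquad\ell(y,\theta,w)=L(y,U,w).$$
A pair $(y,u)$ is feasible if and only if, for a unique $\theta\in\Theta$, we have $u=U(y,\theta,w)$ and
$$\mathcal Ay=F(y,\theta,w). \tag{3.5}$$
By (H3), $-F_y\ge c_0$. Hence (3.5) has a unique bounded solution for every $\theta\in\Theta$, by the usual truncation argument [22]. Writing $F(y,\theta,w)=F(0,\theta,w)-cy$ with $c\ge c_0$, we see that the bound is uniform over $\Theta\times W_R$.

Thus $(P(w))$ is the problem of minimizing $j(\theta,w)=\int_Q\ell(y,\theta,w)$ over $\Theta$.

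## 4 First-order optimality conditions

Define the Hamiltonian
$$H(y,\varphi,\theta,w)=\varphi F(y,\theta,w)-\ell(y,\theta,w).$$
Its derivatives are
$$H_\theta=(b-a)(\varphi-L_u),\qquad H_y=-L_y+(\varphi-L_u)U_y-\varphi f_y. \tag{4.1}$$
For any $(\theta,w)\in\Theta\times W_R$ with state $y$, the adjoint state is the solution of the linear equation $\mathcal A^*\varphi=H_y(y,\varphi,\theta,w)$. We put $e=(\varphi-L_u)1_{Q_\omega}$.

By (3.2), there is $M\ge R$ that bounds all feasible states, controls and adjoint states. We fix $\Lambda$ and $\kappa$ from (H4) for this $M$. The symbol $O(X)$ denotes a quantity of modulus at most $CX$.

**Lemma 4.1.** *Let $(\bar\theta,\bar w)\in\Theta\times W_R$ have state $\bar y$ and adjoint state $\bar\varphi$. Write $\bar H(\theta)=H(\bar y,\bar\varphi,\theta,\bar w)$, and likewise for the derivatives of $H$.*

*(a) For $\theta\in\Theta$ put*
$$\mathcal E(\theta)=\bar H(\bar\theta)-\bar H(\theta),\qquad h=(b-a)(\bar y,\bar w)\,(\theta-\bar\theta),\qquad p=\bar H_y(\theta)-\bar H_y(\bar\theta).$$
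*Then the state increment $\zeta$ solves $(\mathcal A+c)\zeta=h$ with $c_0\le c\le C$, and*
$$j(\theta,\bar w)-j(\bar\theta,\bar w)=\int_Q\mathcal E(\theta)-\int_Qp\zeta+O(\|\zeta\|_2^2). \tag{4.2}$$

*(b) Replacing $\bar w$ by $w\in W_R$ changes the state by $O(\|w-\bar w\|_\infty)$, and*
$$j(\bar\theta,w)-j(\bar\theta,\bar w)=-\int_Q\bar H_w(\bar\theta)\cdot(w-\bar w)+O(\|w-\bar w\|_\infty^2). \tag{4.3}$$

**Proof.** Let $y=\bar y+\zeta$ be the state of $(\theta,w)$. Subtracting the state equations gives
$$(\mathcal A+c)\zeta=h+O(|w-\bar w|),$$
where $c$ is an average of $-F_y$. Next, $\ell=\bar\varphi F-H(\cdot,\bar\varphi,\cdot,\cdot)$ and $\int_Q\bar\varphi\,\mathcal A\zeta=\int_Q\zeta\,\mathcal A^*\bar\varphi$. Hence
$$j(\theta,w)-j(\bar\theta,\bar w)=\int_Q\big[\bar H(\bar\theta)+\bar H_y(\bar\theta)\zeta-H(y,\bar\varphi,\theta,w)\big].$$
Both assertions follow from (3.2) and Taylor's formula in $(y,w)$. $\square$

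**Proposition 4.1.** *If $\bar\theta$ minimizes $j(\cdot,\bar w)$, then $\bar\theta(z)$ maximizes $\bar H$ on $[0,1]$ for a.a. $z\in Q_\omega$. The pair $(\bar\varphi,\bar e)$ is the unique pair of multipliers.*

**Proof.** Suppose that the first assertion fails. Then there are a rational $\theta_*\in[0,1]$ and $\varepsilon>0$ such that $\mathcal E(\theta_*)\le-\varepsilon$ on a subset of $Q_\omega$ of positive measure. Replace $\bar\theta$ by $\theta_*$ on a part $E$ of this set. By (3.2) and (4.2),
$$0\le-\varepsilon|E|+C|E|^{4/3},$$
which is false for small $|E|>0$.

Maximality and (4.1) give the complementarity conditions. Under these conditions $e^+b_y-e^-a_y=eU_y$. Hence the equation in Definition 2.1 is the adjoint equation above, and its solution is unique. $\square$

## 5 Stability of Lagrange multipliers

Let $(\theta_i,w_i)\in\Theta\times W_R$, $i=1,2$, have states $y_i$ and adjoint states $\varphi_i$. We use the following notation from now on:
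$$Y=y_2-y_1,\qquad\Phi=\varphi_2-\varphi_1,\qquad\delta=\|w_2-w_1\|_\infty,$$
$$D(y,\varphi,w)=H(y,\varphi,\theta_2,w)-H(y,\varphi,\theta_1,w),$$
$$h=D_\varphi(y_1,\varphi_1,w_1),\qquad p=D_y(y_1,\varphi_1,w_1),\qquad m=\|h\|_1 .$$
The functions $h$ and $p$ are those of Lemma 4.1(a) for the base point $(\theta_1,w_1)$. By (H2) and (H3), all first derivatives of $D$ are $O(|h|)$ on bounded sets. In particular, $|p|\le C|h|$.

**Lemma 5.1.** *There are functions $c,c'$ with values in $[c_0,C]$ such that*
$$(\mathcal A+c)Y=h+O(\delta),\qquad(\mathcal A^*+c')\Phi=p+O(|Y|+\delta). \tag{5.1}$$
*Moreover,*
$$\|Y\|_1+\|\Phi\|_1+\mathbf d\le C(m+\delta), \tag{5.2}$$
$$|j(\theta_2,w_1)-j(\theta_1,w_1)-j(\theta_2,w_2)+j(\theta_1,w_2)|\le C\delta(m+\delta). \tag{5.3}$$
*In the elliptic case also $\|Y\|_{5/2}+\|\Phi\|_{5/2}\le C(m+\delta)$.*

**Proof.** Subtracting the equations gives (5.1), with $c'=-F_y(y_2,\theta_2,w_2)$. We also have
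$$u_2-u_1=h+O(|Y|+\delta),\qquad e_2-e_1=O(|h|+|Y|+|\Phi|+\delta).$$
The norm estimates now follow from (3.2) and (3.4).

To prove (5.3), apply (4.3) at $(\theta_1,w_1)$ and at $(\theta_2,w_1)$. By (5.2) with equal parameters, the two functions $\bar H_w$ differ by at most $Cm$ in $L^1$. $\square$

Let $\mathcal E_1=-D(y_1,\varphi_1,w_1)$ be the excess of $\theta_2$ at the first trajectory, and let $\mathcal E_2=D(y_2,\varphi_2,w_2)$ be the excess of $\theta_1$ at the second. The function $D$ is affine in $\varphi$. Changing $\varphi$, $y$ and $w$ in this order, we obtain the two expansions
$$\mathcal E_1+\mathcal E_2=h\Phi+O\big(|h|(|Y|+\delta)\big), \tag{5.4}$$
$$\mathcal E_1+\mathcal E_2=h\Phi+pY+O\big(|Y|^2+|Y||\Phi|+\delta|h|\big). \tag{5.5}$$

Assumption (H4) enters only through the next lemma. It is a pointwise statement, valid for any numbers $|y_i|,|w_i|\le M$ and $|\varphi_i|\le M+1$.

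**Lemma 5.2.** *Let $z\in Q_\omega$, and let $\theta_i$ maximize $H(y_i,\varphi_i,\cdot,w_i)$ on $[0,1]$ for $i=1,2$. Then*
$$p\operatorname{sign}h\ge\kappa|h|-C\big(|Y|+|\Phi|+|w_2-w_1|\big). \tag{5.6}$$

**Proof.** Let $X=|Y|+|\Phi|+|w_2-w_1|$. With $e=\varphi-L_u$, formula (4.1) becomes
$$H_y=(\Lambda L_u-L_y)+e\,(U_y+\Lambda)-\varphi\,(f_y+\Lambda).$$
Up to $O(X)$, the number $p$ is the increment of this expression from the first point to the second.

Suppose that $\theta_2>\theta_1$. Maximality gives $e_1\le0\le e_2$, and (H4) gives $U_y+\Lambda\ge0$. So the increment of the middle term is nonnegative. The increment of the last term is $O(X)$. Since $u_2=u_1+h+O(X)$, the increment of the first term is
$$\int_{u_1}^{u_1+h}(\Lambda L_{uu}-L_{yu})(y_1,u,w_1)\,du+O(X)\ge\kappa h-CX .$$
If $\theta_2<\theta_1$, the same argument gives $p\le\kappa h+CX$. $\square$

## 6 A growth inequality satisfied by every solution

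**Proof of Theorem 2.1(ii).** We use the notation of Lemma 4.1 and write $h(\theta)$ for $h$. The inequality (2.1) says that $\|h(\theta)\|_1^2\le C\int_Q\mathcal E(\theta)$ for all $\theta\in\Theta$.

Let $0<\varepsilon\le1$. Choose $\theta_\pm\in\Theta$ that maximize $H(\bar y,\bar\varphi\pm\varepsilon,\cdot,w)$ pointwise on $Q_\omega$. Equivalently, they maximize $\pm\varepsilon h(\theta)-\mathcal E(\theta)$. Put $h_\pm=h(\theta_\pm)$. By Proposition 4.1,
$$0\le\mathcal E(\theta_\pm)\le\pm\varepsilon h_\pm .$$
We claim that $\|h_\pm\|_1\le C\varepsilon$. The two signs are treated in the same way, so we consider $h_+\ge0$.

By Lemma 5.2 there is $C_1$ such that the corresponding $p$ satisfies $p\ge\frac\kappa2h_+$ wherever $h_+\ge C_1\varepsilon$. For $x_0\in\overline\omega$, let
$$E=\{z\in Q_\omega:\ h_+\ge C_1\varepsilon,\ |x-x_0|<s\}.$$
Replace $\bar\theta$ by $\theta_+$ on $E$. The state increment $\zeta$ is nonnegative, so (4.2) gives
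$$0\le\varepsilon\int_Eh_+-\frac\kappa2\int_Eh_+\zeta+C\|\zeta\|_2^2 .$$
Fix $s$ so small that $C\varsigma(s)\le\kappa/4$. Then Lemma 3.1 yields
$$\frac{\kappa}{4\varsigma(s)}\Big(\int_Eh_+\Big)^2\le\frac\kappa4\int_Eh_+\zeta\le\varepsilon\int_Eh_+ .$$
Finitely many balls of radius $s$ cover $\overline\omega$, so the claim follows.

For any $\theta\in\Theta$, the choice of $\theta_\pm$ gives
$$\varepsilon|h(\theta)|-\mathcal E(\theta)\le\varepsilon(|h_+|+|h_-|).$$
Hence $\varepsilon\|h(\theta)\|_1\le\int_Q\mathcal E(\theta)+C_2\varepsilon^2$. We enlarge $C_2$ so that $\|h(\theta)\|_1\le2C_2$ for all $\theta$, and take $\varepsilon=\|h(\theta)\|_1/(2C_2)$. This proves (2.1). $\square$

**Proof of Theorem 2.1(iii).** Put $\rho_\infty=\|Y\|_\infty+\delta$. Part (ii), the inequality $\mathcal E_2\ge0$ and (5.4) give
$$m^2\le C\int_Qh\Phi+Cm\rho_\infty .$$
By (5.1) and (5.2),
$$\int_Qh\Phi=\int_QY\mathcal A^*\Phi+O(\rho_\infty\|\Phi\|_1)\le C\rho_\infty(m+\delta).$$
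Consequently
$$m\le C(\|Y\|_\infty+\delta), \tag{6.1}$$
and (2.2) follows from (5.2). $\square$

Assumptions (H1)–(H4) are preserved if $L$ is replaced by $L+\alpha y+\beta u$ and $(w,\alpha,\beta)$ is regarded as the parameter. We call this the *extended problem*.

**Proof of Theorem 2.1(i).** By (3.2), a feasible control determines its state. Moreover, the set $\mathcal F$ of feasible controls is closed in $L^1$, and $J$ is $L^1$-continuous on it. Extend $J$ to $\mathcal K=\{u:\|u\|_\infty\le M\}$ by the constant $1+\sup_{\mathcal F}J$. The extension is bounded and lower semicontinuous in $L^1$.

Stegall's principle [20] states that a bounded, norm lower semicontinuous function on a weakly compact convex subset of a Banach space attains its minimum after the addition of a suitable continuous linear functional of arbitrarily small norm. We apply it to $\mathcal K\subset L^1$. This gives $\beta_n\to0$ in $L^\infty$ and minimizers $u_n$ of $J+\int_Q\beta_nu$. For large $n$ they belong to $\mathcal F$.

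Since $S$ is compact, a subsequence of the states is Cauchy in $L^\infty$. By (2.2) for the extended problem, the corresponding controls are Cauchy in $L^1$. Their limit solves $(P(w))$. The multipliers are given by Proposition 4.1. $\square$

**Corollary 6.1.** *Under (H1)–(H4), in either case, every solution has the following properties.*

*(a) If $L$ is affine in $u$ and $\sigma=\bar\varphi-L_u$, then $|\{z\in Q_\omega:|\sigma|\le\varepsilon\}|\le C\varepsilon$ for all $\varepsilon>0$.*

*(b) Suppose that the $A_{ij}$ are Lipschitz, and that $w,a,b,L_u$ are Lipschitz in $x$ on $Q_\omega$, uniformly for bounded values of the other variables. Then $\nabla_x\bar u$ is a locally finite measure on $Q_\omega$.*

**Proof.** For (a), change $\bar\theta$ by $\pm\frac12$ on the set in question and apply (2.1).

For (b), interior regularity shows that $\bar y$ and $\bar\varphi$ are locally Lipschitz in $x$. Hence so is $\bar H_\theta$. On a compact subset of $Q_\omega$, let $\theta$ be the translate of $\bar\theta$ by a small spatial vector $\tau$, and let $\theta=\bar\theta$ elsewhere. Maximality at the translated point gives $\mathcal E(\theta)\le C|\tau||\theta-\bar\theta|$, where $C$ now depends on the compact set and the Lipschitz constants. By (2.1), $\|\theta-\bar\theta\|_1\le C|\tau|$. Since $\bar u=a+\bar\theta(b-a)$, the assertion follows. $\square$

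## 7 Proof of the main results

This section concerns the elliptic case. For measurable sets $E,E'\subset\Omega$ define the symmetric quantity
$$I(E,E')=\int_E\int_{E'}G(x,x')\big[h(x)p(x')+p(x)h(x')\big]\,dx'\,dx .$$

**Lemma 7.1.** *Let $\theta_i$ minimize $j(\cdot,w_i)$ for $i=1,2$. Put $\rho=\|Y\|_2+\delta$ and $\psi=\Phi-Gp$. Then, for every measurable $E\subset\Omega$,*
$$I(E,\Omega\setminus E)+\int_Eh\psi\ge-C\|h\|_{L^1(E)}^2-C(\rho+m^{6/5})(m+\delta). \tag{7.1}$$

**Proof.** We exchange the two controls on $E$. Write $m_E=\|h\|_{L^1(E)}$.

First replace $\theta_1$ by $\theta_2$ on $E$, keeping the parameter $w_1$. By (3.2) and (3.4), the state increment satisfies $\|\zeta\|_2\le Cm_E$ and
$$\zeta=G(h1_E)-G(c\zeta)=G(h1_E)+O(m_E).$$
Optimality and (4.2) give
$$\int_E\mathcal E_1\ge\int_Ep\,G(h1_E)-Cm_E^2 .$$

Next replace $\theta_2$ by $\theta_1$ on $E$, keeping $w_2$. In the same way,
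$$\int_E\mathcal E_2\ge\int_E\tilde p\,G(\tilde h1_E)-Cm_E^2,$$
where $\tilde h$ and $\tilde p$ are the values of $D_\varphi$ and $D_y$ at $(y_2,\varphi_2,w_2)$. Both are $O(|h|)$. Since $D_{y\varphi}=(b_y-a_y)(\theta_2-\theta_1)$, we have
$$\tilde h-h=O(|Y|+\delta),\qquad\tilde p-p=O(|Y|+\delta+|h||\Phi|).$$
Therefore, replacing $(\tilde h,\tilde p)$ by $(h,p)$ in the last integral causes an error of at most
$$C\rho m+C\|h\|_5\,\|\Phi\|_{5/2}\,\|G(h1_E)\|_{5/2}\le C\rho m+Cm^{6/5}(m+\delta).$$
Here we used $\|h\|_\infty\le C$.

By (5.1) and (3.4), $Y=Gh+O(\rho)$. So (5.5) and Lemma 5.1 give
$$\int_E(\mathcal E_1+\mathcal E_2)\le\int_E(h\,Gp+p\,Gh+h\psi)+C\rho(m+\delta).$$
Finally, the symmetry of $G$ gives
$$\int_E(h\,Gp+p\,Gh)-2\int_Ep\,G(h1_E)=I(E,\Omega\setminus E).$$
Combining these relations proves (7.1). $\square$

The interaction of $E$ with itself is not controlled by $m^2$, but it has cancelled in (7.1). We next show that the remaining inequality prevents $h/m$ from tending weakly to zero.

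**Lemma 7.2.** *There are no sequences $h_n,p_n\in L^\infty(\Omega)$ vanishing outside $\omega$, $\psi_n\in C(\overline\Omega)$, $0\le r_n\in L^2(\Omega)$ and $\varepsilon_n\to0$ with the following properties, for fixed $\kappa,C>0$.*

*(a) $\|h_n\|_1=1$, $\|Gh_n\|_2\to0$, $\|r_n\|_2\to0$, and $(\psi_n)$ is relatively compact in $C(\overline\Omega)$.*

*(b) $|p_n|\le C|h_n|$ and $p_n\operatorname{sign}h_n\ge\kappa|h_n|-C|Gp_n+\psi_n|-r_n$.*

*(c) With $I_n$ formed from $h_n$ and $p_n$, every measurable $E\subset\Omega$ satisfies*
$$I_n(E,\Omega\setminus E)+\int_Eh_n\psi_n\ge-C\|h_n\|_{L^1(E)}^2-\varepsilon_n .$$

**Proof.** Suppose that such sequences exist.

*Step 1: limit measures.* The sequence $Gh_n$ is bounded in $W^{1,q}$ for $1<q<3/2$, so it tends weakly to zero there. Hence $\int h_n\eta\to0$ for every Lipschitz $\eta\in V$. The restrictions of these functions are dense in $C(\overline\omega)$. Passing to a subsequence, we obtain measures $\mu,\nu$ on $\overline\omega$ such that
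$$h_n^+\overset*\rightharpoonup\mu,\qquad h_n^-\overset*\rightharpoonup\mu,\qquad p_n\overset*\rightharpoonup\nu,\qquad\mu(\overline\omega)=\tfrac12,\qquad|\nu|\le C\mu .$$
We may also assume that $\psi_n\to\psi$ uniformly. Then $Gp_n+\psi_n\to\phi:=G\nu+\psi$ in $L^2$. Thus the functions $R_n=C|Gp_n+\psi_n|+r_n$ tend to $C|\phi|$ in $L^2$. All functions are extended by zero outside $\overline\Omega$.

*Step 2: separation of the signs in a ball.* Let $B=B(x_0,s)$ be an open ball, let $B^c=\overline\Omega\setminus B$, and put $E_n^\pm=B\cap\{\pm h_n>0\}$. By (b),
$$-I_n(E_n^+,E_n^-)\ge2\kappa\iint_{B\times B}G(x,x')h_n^+(x)h_n^-(x')-\int_B|h_n|\,G(R_n1_B).$$
Note that $p_n=0$ where $h_n=0$. Applying (c) to $E_n^+$ and to $E_n^-$, we obtain for both signs
$$\begin{aligned}2\kappa\iint_{B\times B}G(x,x')h_n^+(x)h_n^-(x')\le{}&I_n(E_n^\pm,B^c)\pm\int_Bh_n^\pm\psi_n\\&+\|h_n\|_{L^1(B)}\|G(R_n1_B)\|_\infty+C\|h_n\|_{L^1(B)}^2+\varepsilon_n .\end{aligned} \tag{7.2}$$

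Set $G=\infty$ on the diagonal of $\overline\omega\times\overline\omega$. By (3.3), the truncation $G_l=\min\{G,l\}$ is continuous on $\overline\omega\times\overline\omega$. If $B\supset\overline\Omega$, the right side of (7.2) is bounded. On the left we replace $G$ by $G_l$, then let $n\to\infty$ and $l\to\infty$. This gives
$$\iint G\,d\mu\,d\mu<\infty. \tag{7.3}$$

*Step 3: passage to the limit for almost every radius.* Fix $x_0\in\mathbb R^N$ and put
$$\tau_{n,l}(s)=\int_B\int_{B^c}(G-G_l)(x,x')\,|h_n(x)||h_n(x')|\,dx'\,dx,\qquad\tau_l(s)=\liminf_{n\to\infty}\tau_{n,l}(s).$$
For given $x$ and $x'$, the radii $s$ for which $x\in B$ and $x'\notin B$ form an interval of length at most $|x-x'|$. Since $N\le3$, we have $G(x,x')|x-x'|\le C$. Hence
$$\int_0^\infty\tau_{n,l}(s)\,ds\le C\iint_{\{G\ge l\}}|h_n(x)||h_n(x')|\,dx'\,dx .$$
The set $\{G\ge l\}$ is closed in $\overline\omega\times\overline\omega$. By Fatou's lemma and (7.3),
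$$\int_0^\infty\tau_l(s)\,ds\le C\,(\mu\otimes\mu)(\{G\ge l\})\le C/l .$$
Since $\tau_l$ is nonincreasing in $l$, it tends to zero for almost every $s$. Fix such an $s$ with $\mu(\partial B)=0$.

Uniformly on $\overline\omega$, we have $G_l(h_n1_{B^c})\to0$ and $G_l(p_n1_{B^c})\to G_l(\nu1_{B^c})$. Therefore, as $n\to\infty$ with $l$ fixed,
$$I_n(E_n^\pm,B^c)=\pm\int_BG_l(\nu1_{B^c})\,d\mu+o(1)+O(\tau_{n,l}(s)).$$
We pass to the limit in (7.2) along a subsequence that realizes $\tau_l(s)$. We then let $l\to\infty$, using (7.3) and dominated convergence. Since both signs are allowed, we conclude that
$$2\kappa\iint_{B\times B}G\,d\mu\,d\mu+\Big|\int_B\big(G(\nu1_{B^c})+\psi\big)\,d\mu\Big|\le C\mu(B)\|G(|\phi|1_B)\|_\infty+C\mu(B)^2. \tag{7.4}$$
This holds for every centre and almost every radius, with the same $C$.

*Step 4: the measure $\mu$ vanishes.* For $s\le1$, (3.3) gives
$$\iint_{B\times B}G\,d\mu\,d\mu\ge C^{-1}\Gamma(s)\mu(B)^2,\qquad\|G(|\phi|1_B)\|_\infty\le C\,\Gamma(s)s^{N/2}\|\phi\|_{L^2(B)}. \tag{7.5}$$
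Since $\Gamma(s)\to\infty$ as $s\to0$, the last term of (7.4) can be absorbed for $s\le s_0$, where $s_0$ does not depend on $x_0$. We obtain
$$\frac{\mu(B)}{|B|}\le C\Big(\frac1{|B|}\int_B\phi^2\Big)^{1/2}.$$
By left continuity in $s$, this holds for all centres and all $s\le s_0$. Regard both sides as functions of $x_0$ and let $s\to0$. The left side tends weakly to $\mu$, and the right side tends to $C|\phi|$ in $L^2$. Thus
$$\mu\le C|\phi|\,dx. \tag{7.6}$$

It follows that $\nu\in L^2$. So $\phi$ is continuous on $\overline\Omega$, and $G(\nu1_{B^c})+\psi=\phi-G(\nu1_B)$. For $x_0\in\operatorname{supp}\mu$, divide (7.4) by $\mu(B)$ to get
$$\Big|\frac1{\mu(B)}\int_B\phi\,d\mu\Big|\le C\|G(|\phi|1_B)\|_\infty+C\mu(B).$$
By (7.5) and (7.6), the right side tends to zero with $s$. Hence $\phi=0$ on $\operatorname{supp}\mu$. Then (7.6) gives $\mu=0$, which contradicts $\mu(\overline\omega)=\frac12$. $\square$

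**Proof of Theorem 2.2.** We first show that
$$m\le C(\|Y\|_1+\delta). \tag{7.7}$$
If this fails, there are pairs of solutions with $m_n>n(\|Y_n\|_1+\delta_n)$. The numbers $m_n$ are bounded, and $(Y_n)$ is relatively compact in $L^\infty$. Hence $\|Y_n\|_\infty+\delta_n\to0$, and (6.1) gives $m_n\to0$. By interpolation and Lemma 5.1,
$$\|Y_n\|_2\le\|Y_n\|_1^{1/6}\|Y_n\|_{5/2}^{5/6}=o(m_n).$$
So $\rho_n=o(m_n)$.

Divide $h_n$, $p_n$ and $\psi_n$ by $m_n$, and put $r_n=C(|Y_n|+\delta_n)/m_n$. We check the properties listed in Lemma 7.2.

- Before this division, (5.1) gives $Gh_n=Y_n+O(\rho_n)$ and $\|A\psi_n\|_2\le Cm_n$. Together with (3.4), this proves (a).
- Property (b) follows from $|p|\le C|h|$, Proposition 4.1 and Lemma 5.2.
- Property (c) follows from (7.1), whose last term is $o(m_n^2)$.

This contradicts Lemma 7.2. Thus (7.7) holds, and (2.3) follows from (5.2).

Let $P_k$ be the orthogonal projection onto the span of $v_1,\dots,v_k$. By (3.4), the norms $\varepsilon_k=\|(\mathrm{Id}-P_k)G\|_{L^1\to L^2}$ tend to zero. By (5.2),
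$$\|Y\|_2\le|\Pi_kY|+\varepsilon_k\|AY\|_1\le|\Pi_kY|+C\varepsilon_k(m+\delta).$$
Inserting this in (7.7), we obtain for all large $k$
$$m+\delta\le C(|\Pi_kY|+\delta). \tag{7.8}$$
Together with (5.2), this gives (2.4). $\square$

**Proof of Theorem 2.3.** We use the extended problem with $w\in W_R$, $\|\alpha\|_\infty\le R$ and $\|\beta\|_\infty\le1$. Choose $k_1$ so that (7.8) holds for it whenever $k\ge k_1$.

(i) Let $\alpha=\sum_j\xi_jv_j$. Take the extended parameters $w_1=(\bar w,\alpha,0)$ and $w_2=(w,\alpha,\beta)$. Let $\theta_1$ correspond to $(\bar y,\bar u)$, and let $\theta_2$ be any minimizer for $w_2$. Denote by $\tilde y$ the state of $(\theta_2,w_1)$. By (2.5), (5.3) and the optimality of $\theta_2$,
$$\lambda^{-1}|\Pi_k(\tilde y-y_1)|^2\le j(\theta_2,w_1)-j(\theta_1,w_1)\le C\delta(m+\delta).$$
Lemma 4.1(b) gives $\|\tilde y-y_2\|_\infty\le C\delta$. So (7.8) yields $(m+\delta)^2\le C\lambda\delta(m+\delta)$. By (5.2),
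$$\mathbf d\le K\delta,\qquad K=C\lambda. \tag{7.9}$$
Taking $\beta=0$ proves (2.6), and taking in addition $w=\bar w$ proves uniqueness.

Now let $(y,u)$ be feasible for $\bar w$. After enlarging $C$, we may assume that $t=\|u-\bar u\|_1/(2K)\le1$. Put $\beta=-t\operatorname{sign}(u-\bar u)$, and let $(y_\beta,u_\beta)$ be a solution for $(\bar w,\alpha,\beta)$. By optimality and (7.9),
$$\begin{aligned}J_\xi(y,u,\bar w)+\int_\Omega\beta u&\ge J_\xi(y_\beta,u_\beta,\bar w)+\int_\Omega\beta u_\beta\\&\ge J_\xi(\bar y,\bar u,\bar w)+\int_\Omega\beta\bar u-Kt^2 .\end{aligned}$$
Hence the left side of (2.7) is at least $t\|u-\bar u\|_1-Kt^2=\|u-\bar u\|_1^2/(4K)$.

(ii) We use a classical maximal function argument for concave functions. The optimal value $\mathcal V(\xi)$ of $(P(\bar w,\xi))$ is concave on $\mathbb R^k$ and Lipschitz with constant $C$. Thus $\mathfrak m=-\Delta\mathcal V$ is a nonnegative measure, and $\mathfrak m(B(\xi,s))\le Cs^{k-1}$. Put
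$$\mathcal M(\xi)=\sup_{s>0}\frac{\mathfrak m(B(\xi,s))}{|B(\xi,s)|}.$$
The radii $s\ge1$ contribute at most $C$, and $\Xi$ is bounded. The Hardy–Littlewood inequality therefore gives
$$|\{\xi\in\Xi:\mathcal M(\xi)>t\}|\le C/t\qquad(t>0). \tag{7.10}$$

Let $\xi\in\Xi$ satisfy $\mathcal M(\xi)\le2^{-k-3}\lambda$, and let $(\bar y,\bar u)$ solve $(P(\bar w,\xi))$. The function
$$\Psi(\eta)=\mathcal V(\xi)+\eta\cdot\Pi_k\bar y-\mathcal V(\xi+\eta)$$
is convex and nonnegative, and $\Psi(0)=0$. Its mean over the sphere $|\eta|=t$ equals
$$\int_0^t\frac{\mathfrak m(B(\xi,s))}{|\partial B(\xi,s)|}\,ds\le\tfrac12\mathcal M(\xi)t^2 .$$
By convexity, $\Psi(\eta)$ is at most its mean over $B(\eta,|\eta|)$. That mean is at most $2^k$ times the mean over $B(0,2|\eta|)$. Hence
$$\Psi(\eta)\le2^{k+1}\mathcal M(\xi)|\eta|^2\le\tfrac\lambda4|\eta|^2 .$$

Every feasible pair satisfies $J_\xi(y,u,\bar w)+\eta\cdot\Pi_ky\ge\mathcal V(\xi+\eta)$. It follows that
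$$J_\xi(y,u,\bar w)-\mathcal V(\xi)\ge-\eta\cdot\Pi_k(y-\bar y)-\tfrac\lambda4|\eta|^2 .$$
The choice $\eta=-\frac2\lambda\Pi_k(y-\bar y)$ gives (2.5). By (7.10), the excluded values of $\xi$ form a set of measure at most $C/\lambda$. $\square$

## 8 A counterexample in the parabolic case

**Proposition 8.1.** *There is a parabolic problem satisfying (H1)–(H4) for which (2.3) fails, even with $w_1=w_2\in W_1$. Hence (2.4) fails for every finite family of bounded test functions on $Q$.*

**Proof.** Let $\Omega=B(0,1)$, $\omega=B(0,\frac12)$ and $T=\frac12$. Let $A=-\Delta$ with the Dirichlet condition, and take $y_0=0$ and $f=0$. Impose $0\le u\le1$ on $Q_\omega$, and let
$$L=\tfrac12y^2-yu+wu .$$
The assumptions hold with $c_0=\Lambda=0$ and $\kappa=1$. The cost is
$$J(u)=\int_Qwu-q(u),\qquad q(u)=\int_Qu\,Su-\tfrac12\|Su\|_2^2 .$$
For feasible $u$ we have $0\le Su,\ S^*u\le T$. The energy identity gives $\|Su\|_2^2\le2T\int_Qu\,Su$. So $q(u)>0$ if $u\ne0$.

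Fix $0<\varepsilon<\frac16$. Let $x_\pm=(\pm2\varepsilon,0,\dots,0)$ and $E_\pm=B(x_\pm,\varepsilon)\times(0,\tau)$, where $\tau<T/4$. The heat kernel between $E_+$ and $E_-$ is at most $\sup_{t\le\tau}(4\pi t)^{-N/2}e^{-\varepsilon^2/t}$, which tends to zero with $\tau$. On the other hand, if $u_\pm\ge0$ is supported in $E_\pm$, then $Su_\pm\ge C^{-1}\|u_\pm\|_1$ on $\omega\times(T/2,T)$. We can therefore fix $\tau$ so small that all such $u_\pm$ satisfy
$$q(u_++u_-)-q(u_+)-q(u_-)=\int_Q\big(u_+Su_-+u_-Su_+-Su_+\,Su_-\big)\le0. \tag{8.1}$$

Define
$$s_*=\sup\big\{q(u)/\|u\|_1:\ 0\le u\le1_{E_+},\ u\ne0\big\}\in(0,T].$$
On the set $\{0\le u\le1_{E_+}\}$, both $q$ and $\|\cdot\|_1$ are weakly continuous in $L^2$. The quotient is at most $\|Su\|_\infty\le C\|u\|_1^{1/3}$. Hence the supremum is attained at some $u_1\neq0$. Let $u_2$ be the reflection of $u_1$ in the plane $x_1=0$.

Take $w=s_*$ on $E_+\cup E_-$ and $w=1$ elsewhere. Removing the part $u'$ of a control that lies outside $E_+\cup E_-$ lowers $q$ by at most $2T\|u'\|_1=\|u'\|_1$. So it does not increase $J$. By (8.1) and the definition of $s_*$, we conclude that $J\ge0$ on the feasible set. Since $J(u_1)=J(u_2)=0$, both controls are optimal.

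For $\|g\|_\infty\le1$, the function $S^*g$ is Lipschitz in $x$ on $Q_\omega$ with a uniform constant. By duality,
$$\|y_1-y_2\|_1\le C\varepsilon\|u_1\|_1,\qquad\text{whereas}\qquad\|u_1-u_2\|_1=2\|u_1\|_1 .$$
Letting $\varepsilon\to0$ completes the proof. $\square$

The example rests on the fact that the heat kernel does not couple distinct points at the same time, so the lower bound in (3.3) has no parabolic analogue. We do not decide whether the almost everywhere stability of Theorem 2.3 holds for parabolic problems.
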